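# The Distribution of Shapley Values in Probabilistic Databases: Dichotomies for Tail Probabilities and Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tuple-independent probabilistic database, the Shapley value of a fact is a random variable. Its expectation is known to be exactly as hard to compute as the probability of the query. We determine the data complexity of computing exactly its tail probabilities and its moments of any fixed order, for every Boolean union of conjunctive queries.

Tail probabilities are computable in polynomial time if the query can be written so that any two atoms of a disjunct have equal or disjoint sets of variables. Otherwise they are #P-hard, already for $\exists xy\,R(x)\wedge S(x,y)$. For each $r$, computing the moments up to order $r$ is either in polynomial time or #P-hard, according to a decidable criterion. The resulting classes of queries decrease strictly with $r$, and their intersection is the class of inversion-free queries. In particular, the variance can be #P-hard when the query probability, the Shapley value and its expectation are all tractable. Hardness is under polynomial-time Turing reductions.

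## 1 Introduction

The *Shapley value* [18] divides the worth of a cooperative game among its players. When the players are the facts of a database and the game is a Boolean query, it measures how much each fact contributes to the answer [14, 6]. If the database is uncertain, each possible world has its own game, and the contribution of a fact becomes a random variable.

Karmakar, Monet, Senellart and Bressan [12] studied the expectation of this variable over tuple-independent databases. They asked whether combining a power index with uncertainty is harder than handling either one separately. For the expectation, they showed that the problem is equivalent to probabilistic query evaluation. For unions of conjunctive queries (UCQs), it is therefore tractable for the *safe* queries of Dalvi and Suciu [5] and #P-hard for the others.

An expectation, however, does not distinguish a fact that always matters a little from one that is occasionally decisive. To tell them apart, one needs the variance of the score or the probability that it exceeds a threshold. We classify the exact computation of such quantities for all Boolean UCQs, with self-joins, constants and relations of any arity. Beyond the expectation, the combination turns out to be harder than its two parts, unless FP = #P.

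Our contributions are as follows. After defining the problems in Section 2, we develop in Section 3 a normal form for UCQs. In Section 4 we prove a dichotomy for tail probabilities (Theorem 4.1). They are tractable for queries that we call *flat* and #P-hard for all others, including very simple hierarchical queries. The proof uses the primes in the denominator of a Shapley value to make one point of its distribution encode a permanent.

In Section 5 we prove a dichotomy for moments of each fixed order $r$, both for one fact and jointly for several (Theorem 5.2). We call the queries with tractable joint moments *$r$-safe*. In Section 6 we show (Theorems 6.3 and 6.4) that

$$\text{flat}\ \subsetneq\ \text{inversion-free}=\bigcap_r r\text{-safe}\ \subsetneq\ \cdots\ \subsetneq\ 2\text{-safe}\ \subsetneq\ 1\text{-safe}.$$

The 1-safe queries are the safe ones unless FP = #P. The inversion-free queries are those whose provenance has polynomial-size ordered binary decision diagrams (OBDDs) [9]. Section 7 discusses related work.

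## 2 Preliminaries

**Databases and queries.** We fix a finite signature with arities at most $\alpha$, and an infinite set of constants. A *database* is a finite set of facts. A *UCQ* $q$ is a finite disjunction of existentially closed conjunctions of relational atoms, which may contain constants. We view $q$ as a function from databases to $\{0,1\}$. Its *minimal supports* are the inclusion-minimal databases on which it is 1. We write $\mathrm{const}(\cdot)$ for the constants of a query or database.

A *tuple-independent database* (TID) $\mathbf D$ is a database $D$ with a rational probability for each fact. Its random world $Z\subseteq D$ contains each fact independently with that probability.

**Shapley values.** As in [12], all facts are players. For a function $g$ on databases, let $\Delta_fg(T)=g(T\cup\{f\})-g(T)$. For $f\in Z$, put

$$X_f(Z)=\sum_{T\subseteq Z\setminus f}\frac{|T|!\,(|Z|-|T|-1)!}{|Z|!}\,\Delta_fq(T),$$

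and put $X_f(Z)=0$ if $f\notin Z$. We study the following problems, with $q$ and $r$ fixed.

> PROBLEM: $\mathsf{Tail}(q)$
> INPUT: A TID, a fact $f$ in it, and a rational $\theta$
> OUTPUT: $\Pr[X_f\ge\theta]$

> PROBLEM: $\mathsf{JMom}_r(q)$ (*Joint Moments*)
> INPUT: A TID and facts $f_1,\dots,f_s$ in it, with $s\le r$
> OUTPUT: $\mathbb E[X_{f_1}\cdots X_{f_s}]$

The problem $\mathsf{Mom}_r(q)$ is the restriction of $\mathsf{JMom}_r(q)$ to $f_1=\dots=f_s$. For $r=1$, both ask for the expected Shapley value.

**Thinning.** The average of $g$ when each fact of $Z$ is kept with probability $t$ is the polynomial

$$g^t(Z)=\sum_{T\subseteq Z}t^{|T|}(1-t)^{|Z\setminus T|}g(T).$$

The beta integral gives Owen's formula [16]:

$$X_f(Z)=\int_0^1(\Delta_fq)^t(Z\setminus f)\,dt\qquad(f\in Z).\tag{1}$$

**Reductions.** All reductions are polynomial-time Turing reductions. We use two #P-hard problems: computing the permanent of a 0/1 matrix [19], and counting the perfect matchings of a 3-regular bipartite graph [4].

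## 3 Expanding a Query into Clauses

This section gives a semantic version of the inclusion–exclusion step of [5].

Fix a finite set $A\supseteq\mathrm{const}(q)$. Constants outside $A$ are *free*. A fact is *ground* if it has no free constant, and $G_A$ is the finite set of ground facts. A database is *free* if it has no ground fact. A *renaming* is a permutation of the constants that fixes $A$ pointwise.

For free databases $H,H'$, we write $H\sqcup H'$ for their union after renaming them to share no free constant. A nonempty free database is *linked* if it is not such a union of two nonempty parts. An *$A$-map* from $S$ to $Z$ is a map on constants that fixes $A$, sends free constants to free constants, is injective on the constants of each single fact, and sends $S$ into $Z$.

**Definition 3.1.** An *$A$-clause* is a function $d$ for which there are finitely many linked databases $S_i$, possibly none, such that $d(Z)=1$ if some $S_i$ has an $A$-map to $Z$, and $d(Z)=0$ otherwise. Its minimal supports are called its *edges*. We write $\bar d=1-d$.

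Every edge is an image of some $S_i$. Thus edges are linked, have bounded size, and are preserved by renamings. Clauses ignore ground facts and are closed under disjunction.

A database *crosses* a set $U$ of facts if it meets both $U$ and its complement. If no edge of $d$ inside $S$ crosses $U$, independence gives

$$\bar d^{\,t}(S)=\bar d^{\,t}(S\cap U)\;\bar d^{\,t}(S\setminus U).\tag{2}$$

In particular, $\bar d^{\,t}$ and $\bar d$ are multiplicative under $\sqcup$.

**Lemma 3.2.**

(a) *On free databases, the functions $\bar d$ are linearly independent over $\mathbb Q$, and the functions $\bar d^{\,t}$ are linearly independent over $\mathbb Q(t)$.*

(b) *Let $g$ be a UCQ with constants in $A$, an $A_0$-clause with $A_0\subseteq A$, or the complement of either. There is a unique finite expansion*

$$g(Z)=\sum_d g_d(Z\cap G_A)\,\bar d(Z)$$

*over $A$-clauses $d$, with $g_d:2^{G_A}\to\mathbb Z$. It is computable.*

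*Proof.* (a) These functions are homomorphisms from the monoid of free databases up to renaming, under $\sqcup$, to the multiplicative monoid of a field. Distinct clauses give distinct homomorphisms, since $\bar d^{\,t}(H)=1$ exactly when $d(H)=0$. The Dedekind–Artin theorem on the independence of characters applies.

(b) We may assume that $g$ is uncomplemented. Then $g$ is preserved by $A$-maps and has finitely many minimal supports up to renaming. Hence $g(Z)=1$ iff, for one of these supports $S$, we have $S\cap G_A\subseteq Z$ and each linked component of $S\setminus G_A$ has an $A$-map to $Z$. Write this Boolean combination as a polynomial and use $\bar d_1\bar d_2=\overline{d_1\vee d_2}$. Equal clauses are recognized by testing for $A$-maps between their generators. Uniqueness follows from (a). ∎

For $Y\subseteq G_A$ and free $Z$, thinning the expansion gives $q^t(Y\cup Z)=\sum_dq_d^t(Y)\,\bar d^{\,t}(Z)$. We define

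$$\mathcal E_A=\{d:q_d\ne0\},\qquad \mathcal E_A^*=\{d:q_d^t(G_A)\ne0\}\subseteq\mathcal E_A .$$

**Example 3.3.** Let $h_0=\exists xy\,R(x)\wedge S(x,y)$ and $h_1=\exists xy\,S(x,y)\wedge T(y)$. The query $q_V=h_0\vee h_1\vee\exists xy\,R(x)\wedge T(y)$ is safe [9]. It equals $d_1\wedge d_2$ for the $\emptyset$-clauses $d_1=h_0\vee\exists y\,T(y)$ and $d_2=h_1\vee\exists x\,R(x)$. Its expansion is $1-\bar d_1-\bar d_2+\overline{d_1\vee d_2}$.

We will need to enlarge $A$. For $A'\supseteq A$, the *children* of an $A$-clause $d$ are the $A'$-clauses $d'$ with $(\bar d)_{d'}\ne0$.

**Lemma 3.4.** *A child $d'$ of $d$ agrees with $d$ on databases that avoid the constants of $A'\setminus A$. It is a child of no other $A$-clause, and*

$$q_{d'}(T\cup T')=q_d(T)\,(\bar d)_{d'}(T')\qquad(T\subseteq G_A,\ T'\subseteq G_{A'}\setminus G_A).\tag{3}$$

*Thus $\mathcal E_{A'}$ consists of the children of the clauses of $\mathcal E_A$.*

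*Proof.* Let $H$ be free and avoid $A'\setminus A$. Let $Y\subseteq G_{A'}$, and let $Z$ be free over $A'$ and renamed apart from $H$. Expanding $\bar d(Y\cup Z\cup H)=\bar d(Y\cup Z)\bar d(H)$ over $A'$ gives

$$\sum_{d'}(\bar d)_{d'}(Y)\,\big(\bar d'(H)-\bar d(H)\big)\,\bar d'(Z)=0.$$

Lemma 3.2(a) yields the first claim. Every free database has a renaming that avoids $A'\setminus A$, so $d'$ determines $d$. Substituting the expansions of the $\bar d$ into that of $q$ gives (3). ∎

Thinning can cancel a coefficient $q_d$. The next lemma uses monotonicity to show that no connectivity is lost in this way.

**Lemma 3.5.** *If an edge of a clause of $\mathcal E_A$ crosses $U$, then so does an edge of a clause of $\mathcal E_A^*$.*

*Proof.* Suppose not. Let $e$ be a crossing edge of $d_0\in\mathcal E_A$, and put $e'=(e\cap U)\sqcup(e\setminus U)$. By (2), $\bar d^{\,t}(e')=\bar d^{\,t}(e)$ for all $d\in\mathcal E^*_A$. So, for every free $H$,

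$$q^t\big(G_A\cup(H\sqcup e')\big)=q^t\big(G_A\cup(H\sqcup e)\big).$$

There is a homomorphism from the first database to the second that fixes $A$ and is bijective on facts. The value of $q$ on a subset is at most its value on the image. Equality at $t=1/2$ forces equality on every subset. Hence, for all $T\subseteq G_A$ and all $H$,

$$\sum_dq_d(T)\big(\bar d(e')-\bar d(e)\big)\bar d(H)=0.$$

By Lemma 3.2(a), $\bar d_0(e')=\bar d_0(e)$. But the left side is 1 and the right side is 0. ∎

## 4 Tail Probabilities

Call a UCQ *flat* if it is equivalent to one in which any two atoms of the same disjunct have equal or disjoint sets of variables. Minimization only deletes atoms and disjuncts, so flatness can be read off the minimized query. For instance, $\exists xyz\,S(x,y)\wedge S(y,x)\wedge R(z)$ is flat and $h_0$ is not.

**Theorem 4.1.** *For every UCQ $q$, the problem $\mathsf{Tail}(q)$ is in FP if $q$ is flat, and is #P-hard otherwise.*

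### 4.1 Flat Queries

A *cell* is the set of all facts with a given nonempty set of free constants. Cells have bounded size and partition the non-ground facts.

**Lemma 4.2.** *For any finite $A\supseteq\mathrm{const}(q)$, the query $q$ is flat iff every edge of every clause of $\mathcal E_A$ lies within a cell.*

*Proof.* A flat query is a positive combination of conjunctive queries in each of which all atoms have the same variables. Every minimal support of such a conjunctive query is ground or lies in a cell. The construction of Lemma 3.2 then produces clauses whose edges lie in cells, and disjunction preserves this property.

Conversely, assume that all edges lie in cells. Given a minimal support $S$ of $q$, obtain $S'$ by renaming apart its intersections with the different cells. By (2) and the expansion, $q(S')=q(S)=1$. Turn the free constants of $S'$ into variables. The resulting conjunctive query implies $q$, holds in $S$, and has the required form. The union of these finitely many queries is equivalent to $q$. ∎

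Now let $q$ be flat and $A=\mathrm{const}(q)$. Condition on the part of the world that lies in $G_A$ and, if $f$ is not ground, in the cell of $f$. There are constantly many cases.

By (1), (2) and Lemma 4.2, $X_f$ then depends only on how many of the other cells meet the world in each nonempty pattern, up to renaming. There are constantly many patterns, so there are polynomially many vectors of counts. Since cells are independent, dynamic programming gives the probability of each vector. The corresponding value of $X_f$ is the integral of an explicit polynomial. This lists the whole distribution in polynomial time, and proves the first half of Theorem 4.1.

### 4.2 From Permanents to Tail Probabilities

Assume that $q$ is not flat. We first find, inside $q$, a family of stars on which the Shapley value has an explicit form.

**Lemma 4.3.** *There are integers $c,\ell\ge1$ and a nonzero $\mu\in\mathbb Z[t]$ with the following property. Put $\gamma=\gcd(c,\ell)$ and*

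$$g_k(t)=1-t^c+t^c(1-t^\ell)^k.$$

*Given $m$, $N$ and a sufficiently large multiple $n$ of $\gamma$, all in unary, we can build in polynomial time a database, a fact $f$ in it, and $m$ disjoint groups of $N$ other facts, called* switches. *In a world that contains all non-switch facts and exactly $k_i$ switches of group $i$, the value of $X_f$ is*

$$x(k_1,\dots,k_m)=\xi(k_1+\dots+k_m)+\int_0^1\mu\,w\prod_{i=1}^m g_{k_i}\,dt.\tag{4}$$

*Here $w\in\mathbb Z[t^\gamma]$ has degree $n$ and leading coefficient $\pm1$, and both $w$ and the function $\xi$ are computable in polynomial time.*

*Proof.* Let $A=\mathrm{const}(q)$. In this proof, "edge" means an edge of a clause of $\mathcal E_A^*$. By Lemmas 4.2 and 3.5, some edge crosses a cell. So there are an edge $e$ and a free constant $y$ that occurs in some but not all facts of $e$. Let $P$ be the set of facts of $e$ containing $y$, and let $C=e\setminus P$. Choose $(e,y)$ to minimize $\ell=|P|$ and, subject to that, $c=|C|$.

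A *star* consists of the *core* $C$ and of *petals* $P_1,P_2,\dots$, where $P_j$ is $P$ with $y$ replaced by a fresh constant $y_j$. We claim that an edge $e'$ inside a star lies in $C$, lies in one petal, or equals some $C\cup P_j$.

Indeed, suppose that $e'$ meets a petal without lying in it. By minimality of $\ell$, it contains every petal that it meets. It cannot contain two petals, since folding one onto the other is an $A$-map into a proper subset of $e'$. So $e'=C'\cup P_j$ with $\emptyset\ne C'\subseteq C$, and $C'=C$ by minimality of $c$.

Fix $b\in P$. Consider a star with $N$ petals, of which $k$ are complete and the others lack only their copy of $b$. Let $d\in\mathcal E_A^*$.

- If $e$ is an edge of $d$, the edges of $d$ in this star are exactly the $k$ complete sets $C\cup P_j$. So $\bar d^{\,t}$ takes the value $g_k$.
- Otherwise, by the claim and (2), it takes the value $\bar d^{\,t}(C)\,\bar d^{\,t}(P)^k\,\bar d^{\,t}(P\setminus b)^{N-k}$.

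By Lemma 3.2(a), there is a free database $H$ such that

$$\mu(t)=-t^{|e|-1}\sum_{d\in\mathcal E_A^*,\ e\text{ an edge of }d}q_d^t(G_A)\,\bar d^{\,t}(H)$$

is nonzero. Our database consists of $G_A$ and the following parts, combined with $\sqcup$:

- $H$, and a copy of $e$ in which we choose $f$;
- complete stars with one or two petals, having $n$ facts in total;
- $m$ stars with $N$ petals each, whose copies of $b$ are the switches.

The second item is possible because $\gcd(c+\ell,c+2\ell)=\gamma$. Let $w$ be the corresponding product of factors $g_1$ and $g_2$.

Apply (1) to the expansion of $q$. If $e$ is an edge of $d$, then $(\Delta_f\bar d)^t(e\setminus f)=-t^{|e|-1}$. These clauses therefore contribute the integral in (4). The contribution of every other clause is explicit and depends only on $\sum_ik_i$. ∎

The next lemma shows that a single Shapley value can certify a whole multiset of star sizes.

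**Lemma 4.4.** *For all large $m$, we can compute in time polynomial in $m$ an admissible $n=O(m^3)$ and integers $1\le\kappa_1<\dots<\kappa_m=O(m^2)$ with the following property. Put $N=\kappa_m+1$ and $K=\sum_j\kappa_j$. If $k\in\{\kappa_1,\dots,\kappa_m\}^m$ has sum $K$, then $x(k)=x(\kappa)$ iff $k$ is a permutation of $\kappa$.*

*Proof.* Write $t\mu(t)=\sum_{i\ge1}\mu_it^i$. Let $\delta$ be the least value of $\gcd(i,\gamma)$ over the $i$ with $\mu_i\neq0$. Let $a$ be the largest such $i$ with $\gcd(i,\gamma)=\delta$.

*Claim.* Let $F\in\mathbb Z[t^\gamma]$ have leading coefficient $\lambda\ne0$. Suppose that $a+\deg F=\delta p$ for a prime $p>\max(\gamma,\ \deg\mu+1,\ |\lambda\mu_a|)$. Then $\int_0^1\mu F\,dt\ne0$.

To see this, write $t\mu F=\sum_j c_jt^j$, so that the integral is $\sum_jc_j/j$. If $c_j\ne0$, then $\gcd(j,\gamma)\ge\delta$ and $j<(\delta+1)p$. If moreover $j=ip$, then $i\ge\gcd(i,\gamma)=\gcd(j,\gamma)\ge\delta$, so $i=\delta$.

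A coefficient $\mu_i$ can contribute to $c_{\delta p}$ only if $i\ge a$ and $i\equiv a\pmod\gamma$. By the choice of $a$, this gives $c_{\delta p}=\lambda\mu_a$, which $p$ does not divide. So exactly one term of $\sum_jc_j/j$ has negative $p$-adic valuation, and the claim follows.

We now choose the parameters. The integers $a/\delta$ and $\gamma/\delta$ are coprime, and $\gamma/\delta$ divides $\ell$. So some invertible residue class modulo $\ell$ reduces to $a/\delta$ modulo $\gamma/\delta$. By the prime number theorem for arithmetic progressions, this fixed class contains $\Omega(m^3/\log m)$ primes in $[m^3,2m^3]$. Divide this interval into $2m$ equal parts. For large $m$, one part contains primes $p_0>p_1>\dots>p_m$ of the class, which we find by exhaustive search. Put

$$\kappa_j=\delta(p_0-p_j)/\ell,\qquad n=\delta p_0-a-cm-\ell K.$$

Then $\gamma$ divides $n$. Also $\ell K\le\delta m^3/2$, so $n$ is large enough for Lemma 4.3.

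Permutations of $\kappa$ have the same value by (4). Suppose that $k$ has sum $K$ and is not a permutation. Let $m_j$ be the multiplicity of $\kappa_j$ in $k$, and let $j$ be the first index with $m_j\ne1$. We have

$$\prod_ig_{k_i}=t^{cm}(1-t^\ell)^K\prod_i(1+\eta_{k_i}),\qquad \eta_h=\frac{1-t^c}{t^c(1-t^\ell)^h}.$$

As a series in $1/t$, the function $\eta_h$ has leading term $\pm t^{-\ell h}$. Hence $\prod_i(1+\eta_{k_i})-\prod_i(1+\eta_{\kappa_i})$ has leading term $\pm(m_j-1)t^{-\ell\kappa_j}$.

So $F=w\big(\prod_ig_{k_i}-\prod_ig_{\kappa_i}\big)\in\mathbb Z[t^\gamma]$ has leading coefficient $\pm(m_j-1)$, and

$$a+\deg F=a+n+cm+\ell(K-\kappa_j)=\delta p_j.$$

Since $p_j\ge m^3$, the claim gives $x(k)-x(\kappa)=\int_0^1\mu F\,dt\ne0$. ∎

Fix these parameters and let $\theta=x(\kappa)$. For polynomials $u_1,\dots,u_m$ in $z$ of degree at most $N$, define the multilinear form

$$\Phi(u_1,\dots,u_m)=\sum_{k\in\{0,\dots,N\}^m,\ x(k)=\theta}\ \prod_i[z^{k_i}]u_i ,$$

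where $[z^j]u$ is the coefficient of $z^j$ in $u$.

**Lemma 4.5.** *With an oracle for $\mathsf{Tail}(q)$, we can evaluate $\Phi$ in polynomial time on integer polynomials of degree less than $N$.*

*Proof.* All values of $X_f$ on worlds of a database $D$ are multiples of $1/|D|!$. So two oracle calls give $\Pr[X_f=\theta]$.

Suppose first that $u_i=\prod_{j=1}^N(z+\beta_{ij})$ with positive rationals $\beta_{ij}$. Give switch $j$ of group $i$ probability $1/(1+\beta_{ij})$, and all other facts probability 1. The number of switches present in group $i$ has generating function $u_i/u_i(1)$. Therefore $\Phi(u)=\Pr[X_f=\theta]\prod_iu_i(1)$.

Now let $v_1,\dots,v_m$ be integer polynomials of degree less than $N$, and let $B=\prod_{j=1}^N(z+j)$. At the points $-\frac12,-\frac32,\dots,-N-\frac12$, the polynomial $B$ alternates in sign and has absolute value at least $2^{-N}$. For integers $M$ above a bound of polynomial bit length, $v_i+MB$ has the same signs there. It thus has $N$ negative roots, one between each pair of consecutive points, and leading coefficient $M$.

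Approximate these roots by bisection and apply the first case. The form $\Phi$ has at most $(N+1)^m$ terms, so polynomially many bits of precision give $\Phi(v_1+MB,\dots,v_m+MB)$ with error less than $1/2$. This value is an integer, so rounding recovers it. It is a polynomial in $M$ of degree at most $m$, and interpolation gives its value at $M=0$. ∎

To finish the proof of Theorem 4.1, let $(a_{ij})$ be an $m\times m$ 0/1 matrix with $m$ large. Put $v_i=\sum_ja_{ij}\lambda^{\kappa_j}z^{\kappa_j}$. Then $\Phi(v)$ is a polynomial in $\lambda$ of degree at most $m\kappa_m$, which we interpolate using Lemma 4.5. By Lemma 4.4, its coefficient of $\lambda^K$ is the permanent of $(a_{ij})$. ∎

## 5 Moments

For tail probabilities, a single clause is enough to cause hardness. For moments of order $r$, what matters is how $r$ clauses interact.

Let $\mathbf d=(d_1,\dots,d_s)$ be a tuple of $A$-clauses. Its *edges* are those of all the $d_i$. They form a hypergraph on the set of all non-ground facts, whose connected components we call *blocks*. A free database is *connected* if the edges inside it connect all its facts. The tuple is *tame* if every block has a free constant that occurs in all its facts, and *wild* otherwise. We use the same words for finite sets of clauses.

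A *context* is a pair $(A,Y)$ with $A\supseteq\mathrm{const}(q)$ finite and $Y\subseteq G_A$. For $f\in Y$ and free $Z$, formula (1) gives

$$X_f(Y\cup Z)=\sum_d\int_0^1\mu_{f,d}(t)\,\bar d^{\,t}(Z)\,dt,\qquad \mu_{f,d}=(\Delta_fq_d)^t(Y\setminus f).\tag{5}$$

The clause $d$ is *visible from $f$* if $\mu_{f,d}\ne0$, and *visible* if it is visible from some $f\in Y$.

**Definition 5.1.** A UCQ $q$ is *$r$-safe* if, in every context with $|A\setminus\mathrm{const}(q)|\le(r+1)\alpha$, every tuple of at most $r$ visible clauses is tame. It is *weakly $r$-safe* if this holds for the tuples whose clauses are all visible from a common fact.

**Theorem 5.2.** *Let $q$ be a UCQ and $r\ge1$. Then $\mathsf{JMom}_r(q)$ is in FP if $q$ is $r$-safe, and is #P-hard otherwise. The same holds for $\mathsf{Mom}_r(q)$ and weak $r$-safety. Both properties are decidable.*

There are finitely many relevant contexts up to isomorphism, so decidability follows from the next lemma.

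**Lemma 5.3.** *A tuple is wild iff some connected database contains a fact $f$ and a renaming of $f$ that shares no free constant with $f$. This is decidable.*

*Proof.* The condition is clearly sufficient. Conversely, let $C$ be a block with no common free constant. Given distinct free constants $a,b$, choose facts of $C$ that avoid $a$ and $b$ respectively, and a fresh constant $c$. Each of the transpositions $(a\,c)$ and $(b\,c)$ fixes a fact of $C$, and hence preserves $C$. So does $(a\,b)=(a\,c)(b\,c)(a\,c)$. Thus $C$ contains every renaming of each of its facts, and a finite chain of edges gives the required database.

Pairs of facts have finitely many types up to renaming. The relation "lie in the same block" is computed on these types by transitive closure. ∎

Both directions of the dichotomy go through the following polynomials in $\mathbf t=(t_1,\dots,t_s)$, defined for free databases and free TIDs:

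$$W_{\mathbf d}(Z)=\prod_{i=1}^s\bar d_i^{\,t_i}(Z),\qquad W_{\mathbf d}(\mathbf D)=\mathbb E\,[W_{\mathbf d}(Z)].$$

The polynomial $W_{\mathbf d}(\mathbf D)$ has degree at most $|D|$ in each $t_i$.

### 5.1 The Algorithm

Given $\mathbf D$ and $f_1,\dots,f_s$, let $A_0$ consist of the constants of $q$ and of the $f_i$. Condition on the ground part $Y$ of the world. There are constantly many cases, and only those containing all the $f_i$ contribute. By (5), it suffices to compute $W_{\mathbf d}$ on the non-ground part of $\mathbf D$, for the tuples in which each $d_i$ is visible from $f_i$.

We do so recursively. A call receives a context $(A,Y)$, such a tuple $\mathbf d$, and a free TID in which every fact contains all the constants of $A\setminus A_0$. If the TID is empty, the answer is 1. Otherwise $|A\setminus A_0|<\alpha$, so $\mathbf d$ is tame by hypothesis.

Split the TID into connected components. By (2), $W_{\mathbf d}$ is the product of its values on them. A component $C$ lies in a block, so it has a common free constant $a$. Expanding over $A'=A\cup\{a\}$ gives

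$$W_{\mathbf d}(\mathbf C)=\sum_{Y'\subseteq C\cap G_{A'}}\Pr(Y')\sum_{\mathbf d'}\Big(\prod_i\big((\bar d_i)_{d_i'}\big)^{t_i}(Y')\Big)\,W_{\mathbf d'}(\mathbf C\setminus G_{A'}).$$

By (3), whenever the product is nonzero, each $d'_i$ is visible from $f_i$ in $(A',Y\cup Y')$. So the required recursive calls are legitimate.

Each component causes constantly many calls, and the depth is at most $\alpha$. All polynomials have polynomially many coefficients of polynomial bit length. This proves both upper bounds of Theorem 5.2.

### 5.2 Isolating a Wild Tuple

Suppose that $q$ is not $r$-safe, and fix a witnessing context $(A,Y)$. Let $V$ be the set of visible clauses. Choose rationals $c_f$ such that $\mu_d=\sum_{f\in Y}c_f\mu_{f,d}$ is nonzero for all $d\in V$, and put $X=\sum_fc_fX_f$. For the statement about $\mathsf{Mom}_r$, take instead the witnessing fact $f$, put $X=X_f$ and $\mu_d=\mu_{f,d}$, and let $V$ be the set of clauses visible from $f$.

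Let $s\le r$ be least such that $V^s$ contains a wild tuple, and fix such a tuple $\mathbf d$. Write $\mu_{\mathbf d'}=\prod_i\mu_{d'_i}(t_i)$. Give the facts of $Y$ probability 1. By (5), the moment oracle computes, for every free TID $\mathbf D$,

$$\mathbb E[X(Y\cup Z)^s]=\sum_{\mathbf d'\in V^s}\int_{[0,1]^s}\mu_{\mathbf d'}\,W_{\mathbf d'}(\mathbf D)\,d\mathbf t.\tag{6}$$

**Proposition 5.4.** *With an oracle for (6), we can compute the polynomial $W_{\mathbf d}(\mathbf D)$ in polynomial time.*

We must remove both the sum and the integral. For a free database $S$ and a set $U$ of facts, put

$$\rho_{\mathbf d}(S,U)=\frac{W_{\mathbf d}(S)}{W_{\mathbf d}(S\cap U)\,W_{\mathbf d}(S\setminus U)}.$$

**Lemma 5.5.** *For any tuple $\mathbf d$, the inclusion-minimal $S$ with $\rho_{\mathbf d}(S,U)\ne1$ are the inclusion-minimal edges crossing $U$. For such an edge $e$,*

$$\rho_{\mathbf d}(e,U)=\prod_{i:\ e\text{ an edge of }d_i}\big(1-t_i^{|e|}\big).$$

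*Proof.* If $S$ contains no crossing edge, the ratio is 1 by (2). Let $e$ be a minimal crossing edge. If it is an edge of $d_i$, then $\bar d_i^{\,t_i}$ is $1-t_i^{|e|}$ on $e$ and 1 on its proper subsets. Otherwise $d_i$ has no crossing edge inside $e$, and it contributes the factor 1. ∎

By minimality of $s$, deleting $d_i$ from $\mathbf d$ leaves a tame tuple. Some block $U_i$ of that tuple is therefore crossed by edges of $d_i$, and by no edge of the other clauses. A minimal crossing edge $e_i$ satisfies

$$\rho_{\mathbf d}(e_i,U_i)=1-t_i^{k_i},\qquad k_i=|e_i|.\tag{7}$$

The same argument applies to every wild tuple in $V^s$.

Introduce a formal variable $[H]$ for every free database $H$. For a rational polynomial $\Psi$ in these variables, let $\Psi_{\mathbf d'}$ result from substituting $W_{\mathbf d'}(H)$ for $[H]$.

**Lemma 5.6.** *If $\mathbf d'\in V^s$ is not a permutation of $\mathbf d$, there is a $\Psi$ with $\Psi_{\mathbf d'}=0$ and $\Psi_{\mathbf d}\ne0$.*

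*Proof.* Suppose that there is none. Use variables $\mathbf t'$ for $\mathbf d'$. Then $W_{\mathbf d'}(H)\mapsto W_{\mathbf d}(H)$ defines a surjection between the $\mathbb Q$-algebras generated by these polynomials. The target has transcendence degree $s$ by (7). The source is a domain of transcendence degree at most $s$. A nonzero kernel would lower this degree, so the map is an isomorphism.

Extend it to an embedding of $\mathbb Q(\mathbf t')$ into the algebraic closure of $\mathbb Q(\mathbf t)$. The $t'_j$ become algebraically independent elements of this closure, with

$$W_{\mathbf d'}(H)(\mathbf t')=W_{\mathbf d}(H)(\mathbf t)\quad\text{for all }H.\tag{8}$$

By Lemma 5.5, the two tuples have the same minimal crossing edges for every $U$. So they have the same blocks, and $\mathbf d'$ is wild. Apply (7) to each tuple, and evaluate the same ratio for the other tuple using Lemma 5.5. We obtain nonempty sets $J_i,I_j$ with

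$$1-t_i^{k_i}=\prod_{j\in J_i}\big(1-(t_j')^{k_i}\big),\qquad 1-(t_j')^{k'_j}=\prod_{i\in I_j}\big(1-t_i^{k'_j}\big).$$

The negative of total degree is a valuation on $\mathbb Q(\mathbf t)$. Extend it to the algebraic closure. The second identity gives $\deg t'_j=|I_j|$, and the first then gives $1=\sum_{j\in J_i}|I_j|$. Thus $J_i=\{\pi(i)\}$ and $t'_{\pi(i)}=\zeta_it_i$ for a root of unity $\zeta_i$. The map $\pi$ is a permutation because the $t_i$ are algebraically independent.

Now (8) is a polynomial identity in $\mathbf t$. Setting all variables except $t_i$ to zero shows that $d'_{\pi(i)}(H)=0$ iff $d_i(H)=0$. So $d'_{\pi(i)}=d_i$ for all $i$, a contradiction. ∎

*Proof of Proposition 5.4.* Adding to $\mathbf D$ a renamed copy of $H$, with probabilities 1, multiplies $W_{\mathbf d'}(\mathbf D)$ by $W_{\mathbf d'}(H)$. We can therefore insert any polynomial in the variables $[H]$ into the integrands of (6), using one oracle call per monomial.

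Let $\Psi$ be the product of the polynomials given by Lemma 5.6. Inserting it removes all tuples except the permutations of $\mathbf d$, and these contribute equally. It suffices to find $F=\mu_{\mathbf d}\Psi_{\mathbf d}W_{\mathbf d}(\mathbf D)$. This polynomial has degree at most $N=|D|+O(1)$ in each variable.

Put $B_i=[e_i\cap U_i]\,[e_i\setminus U_i]$. By (7), $(B_i-[e_i])_{\mathbf d}=t_i^{k_i}(B_i)_{\mathbf d}$. For each $(a_1,\dots,a_s)\in\{0,\dots,N\}^s$, insert

$$\Psi\prod_i(B_i-[e_i])^{a_i}B_i^{N-a_i}.$$

This polynomial has degree $O(N)$ in constantly many variables. We thus obtain in polynomial time all the numbers

$$\int_{[0,1]^s}F(\mathbf t)\prod_it_i^{k_ia_i}\,w_i(t_i)^N\,d\mathbf t,$$

where $\prod_i(B_i)_{\mathbf d}=\prod_iw_i(t_i)$ and each $w_i$ is positive on $(0,1)$.

These numbers give a linear system for the coefficients of $F$. Its matrix is the Kronecker product of the matrices $\big(\int_0^1t^{k_ia+b}w_i^N\,dt\big)_{0\le a,b\le N}$. Each of them is nonsingular. Indeed, let $g\ne0$ be a real polynomial of degree at most $N$, with sign changes at $z_1,\dots,z_h\in(0,1)$. Then $h\le N$, and $g\,w_i^N\prod_j(t^{k_i}-z_j^{k_i})$ has constant sign and hence a nonzero integral. So $g$ is not in the kernel. We solve for $F$ and divide by $\mu_{\mathbf d}\Psi_{\mathbf d}$. ∎

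### 5.3 From Perfect Matchings to Wild Tuples

The following proposition completes the proof of Theorem 5.2.

**Proposition 5.7.** *If $\mathbf d$ is wild, computing $W_{\mathbf d}(\mathbf D)$ from a free TID $\mathbf D$ is #P-hard.*

*Proof.* Write $W=W_{\mathbf d}$. It is multilinear in the probabilities, so we may allow arbitrary rational *weights* $p_f$ in their place. To evaluate it there, use the probabilities $\frac12+z(p_f-\frac12)$ for $|D|+1$ small values of $z$, and interpolate at $z=1$. We will choose the weights so that every unmatched vertex of a graph contributes a factor zero.

*Step 1: a connector.* Let $\ell$ bound the size of the edges. Chain together copies $S_1,\dots,S_{3\ell}$ of the database from Lemma 5.3, where $S_j$ has distinguished facts $f_{j-1}$ and $f_j$. The copies $S_j$ and $S_{j+1}$ share exactly the free constants of $f_j$, and other pairs share none.

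The *position* of a fact is the least $j$ such that it lies in $S_j$. Facts sharing a free constant have positions that differ by at most 1. Since edges are linked, positions within an edge differ by less than $\ell$.

Put $L_0=S_1\cup\dots\cup S_\ell$ and $R_0=S_{2\ell+1}\cup\dots\cup S_{3\ell}$. Consider disjoint subsets $L\supseteq L_0$, $K$, and $R\supseteq R_0$ of the chain such that:

- $L$ and $R$ are connected, and no edge inside $L\cup R$ meets both;
- $L$ and $R$ lie in the same component of $B=L\cup K\cup R$.

One such triple is $L_0$, the rest of the chain, and $R_0$. Choose a triple with $|K|$ minimum. Then $K\ne\emptyset$.

Every edge $e\subseteq B$ that meets both $K$ and $L\cup R$ contains $K$. Otherwise, $K'=e\cap K$ is a proper subset of $K$. By minimality, $L$ and $R$ lie in different components $L'$ and $R'$ of $L\cup K'\cup R$. One of these contains $e$, so $(L',K\setminus K',R')$ is a smaller triple, a contradiction. Since $L$ and $R$ are connected to each other in $B$, some edge containing $K$ meets $L$, and some edge containing $K$ meets $R$.

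*Step 2: the connector correlates its two sides.* For $Z_L\subseteq L$ and $Z_R\subseteq R$, put

$$\lambda(Z_L,Z_R)=\frac{W(Z_L\cup K\cup Z_R)}{W(Z_L)\,W(Z_R)}.$$

We claim that, for some $Z_L,Z_R$, the rational function

$$\Gamma=\lambda(Z_L,Z_R)-\lambda(Z_L,\emptyset)-\lambda(\emptyset,Z_R)+\lambda(\emptyset,\emptyset)$$

is nonzero. There are three cases. In each, we set to zero the variables of all clauses that are not mentioned, which replaces their factors by 1.

1. Some edge $e=Z_L\cup K\cup Z_R$ of a clause $d_i$ meets both $L$ and $R$. Then $\Gamma=-t_i^{|e|}$.
2. Case 1 fails, and some $d_i$ has edges $e=Z_L\cup K$ and $e'=K\cup Z_R$ with $Z_L,Z_R\ne\emptyset$. Every edge of $d_i$ inside $e\cup e'$ avoids $L$ or $R$, so it equals $e$ or $e'$. Then $\Gamma=t_i^{|e\cup e'|}$.
3. Both cases fail. Then such edges $e,e'$ belong to different clauses $d_i,d_j$. Inside $B$, no edge of $d_i$ crosses $R$, and no edge of $d_j$ crosses $L$. By (2), $\Gamma=t_i^{|e|}t_j^{|e'|}$.

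From now on, fix a rational point $\mathbf t\in(0,1)^s$ at which $\Gamma\ne0$. Then $W$ is positive on all free databases.

*Step 3: the database of a graph.* Let $G$ be a 3-regular bipartite graph with $n$ vertices on each side. We call its edges *links*. Take a copy $B_\varepsilon$ of $B$ for each link $\varepsilon$. Copies at the same left vertex share the free constants of $f_0$, and copies at the same right vertex share those of $f_{3\ell}$. No other free constants are shared. Let $D_G$ be their union.

Let $L_u$ be the union of the three copies of $L$ at a left vertex $u$. Define $R_v$ likewise, and let $K_\varepsilon$ be the copy of $K$ in $B_\varepsilon$. These sets partition $D_G$. Each $L_u$ is a copy of a fixed database $L^*$, which is connected because its three arms share $f_0$. Similarly, each $R_v$ is a copy of a connected database $R^*$.

An edge with no shared constant lies in a single $B_\varepsilon$. An edge with a shared constant has a fact at position 1 or $3\ell$, so it lies in some $L_u$ or $R_v$. By Step 1, we conclude:

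$(\ast)$ Every edge in $D_G$ lies in some $L_u$, $R_v$ or $K_\varepsilon$, or else lies in some $B_\varepsilon$ and contains $K_\varepsilon$.

*Step 4: the weights.* Let $P_L(\mathbf x)$ and $P_R(\mathbf y)$ be the values of $W$ on $L^*$ and $R^*$, as polynomials in the weights. For $j,k\in\{1,2,3\}$, let $Q_{jk}(\mathbf x,\mathbf y)$ be its value on $L^*\cup K\cup R^*$, where $K$ has weights 1 and joins arm $j$ to arm $k$. We claim that there is a rational point at which $P_L=P_R=0$ and all $Q_{jk}\ne0$.

The polynomial $P_L$ does not factor along any partition $(U,L^*\setminus U)$ of its variables into nonempty parts. Such a factorization would give $\rho_{\mathbf d}(S,U)=1$ for all $S\subseteq L^*$. But $L^*$ contains a minimal crossing edge, whose ratio is less than 1 by Lemma 5.5. Being multilinear, $P_L$ is therefore irreducible and involves all its variables. The same holds for $P_R$.

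Solve $P_L=0$ for one variable as a rational function of the others. By Gauss's lemma, a polynomial that vanishes under this substitution is divisible by $P_L$. If it is multilinear in $\mathbf x$, it is a scalar multiple of $P_L$. Do the same for $P_R$. On multilinear polynomials in $(\mathbf x,\mathbf y)$, the double substitution is the tensor product of these two linear maps. Its kernel therefore consists of the polynomials

$$P_L(\mathbf x)h(\mathbf y)+g(\mathbf x)P_R(\mathbf y).$$

If $Q_{jk}$ had this form, evaluating at 0/1 weights would show that $\lambda(Z_L,Z_R)$ is a function of $Z_L$ plus a function of $Z_R$. This contradicts $\Gamma\neq0$. So all nine $Q_{jk}$ become nonzero rational functions of the remaining variables. A rational point avoiding their zeros and all denominators proves the claim. This point does not depend on $G$.

*Step 5: counting.* Put these weights on every $L_u$ and $R_v$. For a link $\varepsilon=uv$, let $Q_\varepsilon\ne0$ be the appropriate value $Q_{jk}$. Fix $b\in K$. Give its copy $b_\varepsilon$ weight $z/Q_\varepsilon$, and the other facts of $K_\varepsilon$ weight 1.

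Expand $W$ according to the set $M$ of links for which $b_\varepsilon$ is present. The term of $M$ is divisible by $z^{|M|}$. By $(\ast)$ and (2), a vertex not covered by $M$ contributes a factor $P_L=0$ or $P_R=0$. So only sets $M$ that cover all vertices survive. These have $|M|\ge n$, with equality exactly for perfect matchings.

For a perfect matching, each matched link contributes $(z/Q_\varepsilon)\,Q_\varepsilon=z$. Each of the other $2n$ links contributes $(1-z/Q_\varepsilon)\,W(K\setminus b)$. Hence the coefficient of $z^n$, which we obtain by interpolation, is $W(K\setminus b)^{2n}$ times the number of perfect matchings of $G$. ∎

## 6 From Safe to Inversion-Free Queries

Computing expected Shapley values is equivalent to probabilistic query evaluation for the same query [12, Section 5]. Hence, unless FP = #P, the 1-safe queries are the safe queries of [5]. We now locate the other levels. The following lemma produces visible clauses.

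**Lemma 6.1.** *Let $(A,Y)$ be a context, $H$ a free database, and $\mathbf d$ a wild tuple. Suppose that each $d_i$ satisfies $q^t_{d_i}(Y)\ne0$ and has an edge inside $H$ containing a fact $f_i$. Then the context $(A\cup\mathrm{const}(H),\,Y\cup H)$ has a wild tuple $\mathbf d'$ in which each $d'_i$ is visible from $f_i$.*

*Proof.* By (3), the sum of $\mu_{f_i,d'}$ over the children $d'$ of $d_i$ is $q^t_{d_i}(Y)\,(\Delta_{f_i}\bar d_i)^t(H\setminus f_i)$. The second factor is negative on $(0,1)$, so some child $d'_i$ is visible from $f_i$. Rename the witness of Lemma 5.3 for $\mathbf d$ to avoid the new constants. By Lemma 3.4, it is also a witness for $\mathbf d'$. ∎

**Example 6.2.** For the query $q_V$ of Example 3.3, the tuple $(d_1,d_2)$ is wild, since it connects $R(a)$, $S(a,b)$ and $T(b)$. Apply Lemma 6.1 with $A=Y=\emptyset$, $H=\{R(a),S(a,b)\}$ and $f_1=f_2=R(a)$. It shows that $q_V$ is not weakly 2-safe. As $q_V$ is safe, its probability, Shapley values and expected Shapley values are all tractable [5, 6, 12]. By Theorem 5.2, the variance of the Shapley value of a fact is #P-hard.

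**Theorem 6.3.** *For every $r\ge1$, some UCQ $q_r$ is $r$-safe but not weakly $(r+1)$-safe. Thus $\mathsf{JMom}_r(q_r)$ is in FP and $\mathsf{Mom}_{r+1}(q_r)$ is #P-hard.*

*Proof.* We use the following queries from [5], with all variables existentially quantified:

$$h_0=R(x)\wedge S_1(x,y),\qquad h_i=S_i(x,y)\wedge S_{i+1}(x,y)\ \ (0<i<r),\qquad h_r=S_r(x,y)\wedge T(y).$$

With nullary symbols $U_0,\dots,U_r$, put

$$q_r=\bigvee_i(U_i\wedge h_i)\ \vee\ \bigvee_{i<j}(U_i\wedge U_j).$$

Over $A=\emptyset$, the expansion uses the false clause and the $h_i$. The coefficient of $\bar h_i$ is $-1$ on the ground world $\{U_i\}$ and 0 on the others.

For $Y=\{U_0,\dots,U_r\}$, we get $\mu_{U_0,h_0}=-(1-t)^r$, and $\mu_{U_0,h_i}=t(1-t)^{r-1}$ for $i>0$. So all the $h_i$ are visible from $U_0$. Together they connect $R(a)$ to $T(b)$, and thus form a wild $(r+1)$-tuple.

In any context, a visible clause is false or is a child of some $h_i$. By the construction in Lemma 3.2, the edges of such a child are single facts or matches of $h_i$. A tuple of at most $r$ visible clauses omits the children of some $h_i$, so no block contains both an $R$-fact and a $T$-fact.

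If a block contains $R(a)$, then $a$ is free and occurs in all its facts. The case of $T(b)$ is symmetric. Any other block consists of non-ground facts $S_j(a,b)$ for a single pair $(a,b)$. So the tuple is tame. ∎

The *provenance* of $q$ on $D$ is the restriction of $q$ to the subsets of $D$. Jha and Suciu [9] proved that the provenance of a UCQ has polynomial-size OBDDs exactly when the query satisfies the syntactic condition of being *inversion-free*. This is the only property of the notion that we use.

**Theorem 6.4.** *A UCQ is $r$-safe for all $r$ iff it is inversion-free. Thus inversion-free UCQs have tractable joint moments of every fixed order, and every other UCQ has #P-hard joint moments of some order.*

*Proof.* We show that both properties are equivalent to the following condition:

$(\dagger)$ $\mathcal E_A$ is tame for every finite $A\supseteq\mathrm{const}(q)$.

Visible clauses belong to $\mathcal E_A$, so $(\dagger)$ implies $r$-safety for all $r$. Conversely, suppose that $\mathcal E_A$ is wild. By Lemma 3.5, $\mathcal E_A^*$ has the same blocks, so it is wild too. Discard the false clause, and apply Lemma 6.1 with $Y=G_A$ and with $H$ containing an edge of each remaining clause. This shows that $q$ is not $r$-safe for large $r$.

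Assume $(\dagger)$. Starting with $A=\mathrm{const}(q)$, order a database as follows. Put its ground facts first, and group the others by the blocks of $\mathcal E_A$. Order each group recursively over $A\cup\{a\}$, where $a$ is a free constant common to the group. The recursion has depth at most $\alpha$.

A scan in this order computes $Z\cap G_A$ and all $d(Z)$ for $d\in\mathcal E_A$ with constant memory. It stores the ground facts and, for each $d$, the disjunction of its values on the completed groups. The value of $d$ on the current group is determined by the recursive scan, since the children of $d$ belong to $\mathcal E_{A\cup\{a\}}$. This gives OBDDs of constant width.

Finally, suppose that $\mathcal E_A$ is wild, and take a connected database $S$ with facts $f,f'$ as in Lemma 5.3. For even $n$, form copies $S_{ij}$ for $1\le i,j\le n$. Copies with the same $i$ share the free constants of $f$, and copies with the same $j$ share those of $f'$. No other free constants are shared.

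By Lemma 3.2(a), each $\bar d$ with $d\in\mathcal E_A$ is, on free databases, a fixed linear combination of functions $Z\mapsto q(T\cup(H\sqcup Z))$ with $T\subseteq G_A$. Add $G_A$ and these finitely many $H$, renamed apart, to the union of the $S_{ij}$. Suppose that the provenance on this database has an OBDD of size $\sigma$. At any cut of its variable order, the communication matrix of each such function has rank at most $\sigma$. So that of each $\bar d$ has rank $O(\sigma)$.

Cut the order as soon as $n/2$ copies of $f$ or $n/2$ copies of $f'$ have been read. Then $n/2$ databases $S_{ij}$, with distinct $i$ and distinct $j$, have facts on both sides. Each contains an edge with facts on both sides, and $\Omega(n)$ of these edges belong to the same clause $d$. They share no free constants. On their union, the matrix of $\bar d$ is therefore a Kronecker product of $\Omega(n)$ matrices of rank 2. So $\sigma=2^{\Omega(n)}$, while the database has size $O(n^2)$. ∎

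Flat queries satisfy $(\dagger)$ by Lemma 4.2. The query $\exists xy\,R(x)\wedge S(x,y)$ is inversion-free and not flat. Its moments of every fixed order are therefore tractable, although its tail probabilities are #P-hard.

## 7 Related Work

**Shapley values in databases.** Livshits et al. [14] introduced the Shapley value of facts for query answering and classified the self-join-free conjunctive queries. Deutch et al. [6] reduced its computation to probabilistic query evaluation, and Bienvenu et al. [1] proved converse reductions from counting problems for several classes of queries. These works concern deterministic databases. The closest work to ours is that of Karmakar et al. [12], who study the complexity of the expected Shapley value axiomatized by Borkotokey et al. [2]. Their hardness proof sums the expected values of all facts to recover the query probability. That argument cannot show hardness for a safe query.

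**Scores as random variables.** Jia and Pei [10] estimate the mean and variance of Shapley values when players contribute random samples. Filmus et al. [7] analyze weighted voting games with random weights. Kargin [11] studies a different quantity, the variance of the marginal contribution within a fixed game.

Nakamura et al. [15] consider the variance of a weighted model count with random weights. They show that it is tractable on structured d-DNNFs and, unless P = NP, intractable on d-DNNFs and FBDDs. This is an earlier separation of mean and variance, for circuits given as input. Ré and Suciu [17] study threshold probabilities of SQL aggregates. We know of no earlier classification of queries by the complexity of the tails or higher moments of Shapley values.

**Techniques.** The expansion of Section 3 and the algorithm of Section 5.1 adapt the inclusion–exclusion and separator rules of Dalvi and Suciu [5]. Their hardness proof, and that of Kenig and Suciu [13], also use long chains and the link between connectivity and irreducibility. Our hardness proofs do not invoke their theorems.

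The transposition argument of Lemma 5.3 is standard for finite supports [8]. The OBDD constructions and rank bounds in Theorem 6.4 follow ideas of [9, 3]. The claim in Lemma 4.4 adapts the classical proof that harmonic sums are not integers, which isolates a denominator divisible by a large prime.

## 8 Conclusion

For every UCQ, we classified the exact computation of the tail probabilities and fixed-order moments of Shapley values over tuple-independent databases. Tail probabilities are #P-hard outside the flat queries, and moments give an infinite hierarchy between the safe and the inversion-free queries.

We have not studied approximation, or sought matching upper bounds for the hard tail problems. For unsafe queries, these may be hard for a higher level of the counting hierarchy. Both of our hardness proofs also use the integral in (1), so the corresponding classifications for the Banzhaf value need further arguments.
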